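\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mta}{\mathbf{A}}
\newcommand{\mtb}{\mathbf{B}}
\newcommand{\mth}{\mathbf{H}}
\newcommand{\mtx}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pfr}{P_{\text{FR}}}
\newcommand{\deq}{\triangleq}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the rank of biased random matrices over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a matrix over $\F_q$ with $n$ rows has prescribed zeros which do not rule out rank $n$. If its other elements are independent and uniform, it has rank $n$ with probability at least $(1-1/q)^n$, and this is tight. We show that the guarantee improves to $(1-1/q)^{n/2}$ when each of those elements is instead non-zero with probability $\sqrt{1-1/q}$, all non-zero values being equally likely. For square matrices of even order, this is the unique best i.i.d.\ choice against the worst pattern of zeros. For square matrices of any order, no joint distribution chosen without knowledge of the pattern is better by more than a factor $2n$. As a consequence, the probability of rank $n$ for \emph{uniform} elements is at least the geometric mean of $(1-1/q)^n$ and the probability that the non-zero elements contain a transversal.
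\end{abstract}

\section{Introduction}\label{sn:intro}

Let $\mtx$ be an $n\times k$ random matrix over the finite field $\F_q$, where $n\leq k$, and let the elements in some fixed set of positions be replaced by zeros. Suppose that the distribution of $\mtx$ must be chosen without knowing these positions. Which distribution gives the best guarantee that the result has full rank? We show that the uniform distribution is exponentially far from optimal, and we identify the bias that should be used. The answer also gives a new lower bound for uniform matrices.

\begin{definition}\label{dn:model}
A \emph{pattern} is a matrix $\mtb\in\{0,1\}^{n\times k}$ with $n\leq k$. A \emph{transversal} of $\mtb$ is a set of $n$ ones in distinct rows and distinct columns. For a distribution $\nu$ on $\F_q$, let $\mtx$ have independent elements with distribution $\nu$, and put
\[
\pfr(\mtb,\nu)\deq\Pr\bigl(\rank(\mtb\circ\mtx)=n\bigr),
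\]
where $\circ$ is the elementwise product. When $\nu$ is uniform we write $\pfr(\mtb,q)$.
\end{definition}

A pattern has a full rank realisation exactly when it has a transversal. For $0\leq w\leq1$, let $\nu_w$ give mass $1-w$ to zero and mass $w/(q-1)$ to each non-zero element. Thus $\nu_{1-1/q}$ is uniform.

The standard guarantee is the Schwartz--Zippel type bound~\cite{Schwartz} used by Ho \emph{et al.}~\cite{Ho} for random linear network coding. For any $\mtb$ with a transversal it reads
\begin{equation}\label{eq:ho}
\pfr(\mtb,q)\geq\left(1-\frac1q\right)^n,
\end{equation}
and the identity pattern attains it. The leading monomial method of Geil, Matsumoto and Thomsen~\cite{GMT} gives the same value for a single determinant. Salmond, Grant, Grivell and Chan~\cite{SGGC} proved that zeroing elements of $\mtb$ cannot increase $\pfr(\mtb,q)$. They improved on \eqref{eq:ho} by zeroing $\mtb$ down to a block-diagonal pattern with all-one blocks. Their paper is our starting point, and their patterns with $2\times2$ blocks turn out to be extremal for our question.

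Other work falls broadly into two groups. The first is asymptotic. Bl\"omer, Karp and Welzl~\cite{BKW} and Cooper~\cite{Cooper} studied the distributions $\nu_w$ for the all-one pattern. Kang, Lee and Yu~\cite{KLY} asked which patterns share the limiting behaviour of the all-one pattern, for uniform and non-uniform elements. The second group concerns exact counting. Formulas are known for special patterns~\cite{LLMPSZ}, but Stembridge~\cite{Stembridge} showed that the number of invertible realisations need not be a polynomial in $q$.

A related problem for $q=2$ was treated by Bj\"orklund, Dell and Husfeldt~\cite{BDH}. They bound the probability that a random subset, possibly biased, contains an odd number of members of a given non-empty family of sets. For sets of size $n$ the worst-case guarantee is $2^{-n}$. Bias cannot improve the worst case at that level of generality: under every i.i.d.\ distribution, the polynomial
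\begin{equation}\label{eq:obstacle}
\prod_{i=1}^n(x_{i1}-x_{i2})
\end{equation}
is non-zero with probability at most $(1-1/q)^n$. This polynomial is linear in each row. To get past \eqref{eq:ho} we use the fact that a determinant is linear in each row \emph{and} in each column. We know of no earlier choice of distribution shown to improve the exponential rate in \eqref{eq:ho} for all patterns at once.

\section{Main Results}\label{sn:main}

Throughout, $q$ is any prime power and
\[
y\deq\sqrt{1-1/q}.
\]
Say that a square pattern with a transversal \emph{has small blocks} if, once the ones lying on no transversal are zeroed, row and column permutations make it block-diagonal with blocks $\one^{1\times1}$ and $\one^{2\times2}$. The theorems of this section are proved in the Appendix.

\begin{theorem}\label{th:biased}
If $\mtb\in\{0,1\}^{n\times k}$ has a transversal, then
\begin{equation}\label{eq:main}
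\pfr(\mtb,\nu_y)\geq\left(1-\frac1q\right)^{n/2}.
\end{equation}
For square $\mtb$, equality holds if and only if $\mtb$ has small blocks.
\end{theorem}

Over $\F_2$, for example, choosing each element to be one with probability $1/\sqrt2$ raises the guarantee from $2^{-n}$ to $2^{-n/2}$. The next theorem shows that the exponent cannot be lowered further.

\begin{theorem}\label{th:optimal}
Let $\mathcal{T}_n$ be the set of $n\times n$ patterns with a transversal.
\begin{enumerate}
\item[(a)] If $n$ is even, then
\[
\max_\nu\,\min_{\mtb\in\mathcal{T}_n}\pfr(\mtb,\nu)=\left(1-\frac1q\right)^{n/2},
\]
and $\nu_y$ is the only distribution on $\F_q$ attaining the maximum.
\item[(b)] For any $n\geq1$ and any random matrix $\mtx\in\F_q^{n\times n}$, with arbitrary dependence between its elements,
\[
\min_{\mtb\in\mathcal{T}_n}\Pr\bigl(\rank(\mtb\circ\mtx)=n\bigr)\leq2n\left(1-\frac1q\right)^{n/2}.
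\]
\end{enumerate}
\end{theorem}

We now return to uniform elements. Let $R_\mtb(w)$ be the probability that a transversal survives when each one of $\mtb$ is retained independently with probability $w$. This function does not involve the field. A uniform element is a $\nu_y$ element that is retained with probability $y$ and zeroed otherwise, which leads to the following bounds.

\begin{theorem}\label{th:uniform}
If $\mtb\in\{0,1\}^{n\times k}$ has a transversal, then
\begin{equation}\label{eq:sandwich}
y^nR_\mtb(y)\leq\pfr(\mtb,q)\leq R_\mtb(y^2)\leq R_\mtb(y)^2.
\end{equation}
For square $\mtb$, the first inequality is an equality if and only if $\mtb$ has small blocks. In particular, with $\theta=1/2$,
\begin{equation}\label{eq:mean}
\pfr(\mtb,q)\geq\left(1-\frac1q\right)^{(1-\theta)n}R_\mtb\left(1-\frac1q\right)^{\theta},
\end{equation}
and no larger $\theta$ is valid for all $\mtb$ and $q$.
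\end{theorem}

The factor by which $\pfr(\mtb,q)$ exceeds \eqref{eq:ho} therefore lies between $R_\mtb(y)/y^n$ and the square of that number. The lower bound is strictly better than \eqref{eq:ho} whenever $\mtb$ has more than one transversal.

The inequality in Theorem~\ref{th:biased} is a case of a statement about polynomials. Take a set $V$ of $2n$ vertices, with one variable $x_{ij}=x_{ji}$ for each pair of distinct vertices. A \emph{matching form} on $V$ is an $\F_q$-linear combination of the monomials $\prod_{\{i,j\}\in M}x_{ij}$, where $M$ ranges over the perfect matchings of $V$.

\begin{theorem}\label{th:forms}
If $f$ is a non-zero matching form on $2n$ vertices, and the variables are independent with distribution $\nu_y$, then $\Pr(f\neq0)\geq(1-1/q)^{n/2}$.
\end{theorem}

Lastly, Theorem~\ref{th:uniform} allows us to compare fields, even of different characteristic. Put $\lambda_q\deq-\log(1-1/q)$, and let
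\[
\Gamma(\mtb,q)\deq\log\frac{\pfr(\mtb,q)}{(1-1/q)^n}
\]
be the logarithmic gain over \eqref{eq:ho}.

\begin{corollary}\label{co:fields}
For every pattern $\mtb$ with a transversal and all prime powers $q,q'$,
\[
\Gamma(\mtb,q')\leq\left\lceil2\lambda_{q'}/\lambda_q\right\rceil\Gamma(\mtb,q).
\]
In particular, $\Gamma(\mtb,q')\leq\Gamma(\mtb,q)$ whenever $q'\geq2q$.
\end{corollary}
\begin{proof}
Intersecting two independent random sets of retained ones gives
\begin{equation}\label{eq:thinning}
v^nR_\mtb(w)\leq R_\mtb(vw)\leq R_\mtb(v)R_\mtb(w),\qquad0\leq v,w\leq1.
\end{equation}
Hence $\gamma(\lambda)\deq n\lambda+\log R_\mtb(e^{-\lambda})$ is non-decreasing and subadditive. By \eqref{eq:sandwich}, $\Gamma(\mtb,q')\leq\gamma(\lambda_{q'})$ and $\gamma(\lambda_q/2)\leq\Gamma(\mtb,q)$, which gives the first claim. If $q'\geq2q$, then $(1-1/q')^2\geq1-1/q$ and the ceiling equals one.
\end{proof}

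\section{Discussion}\label{sn:discussion}

The optimal bias balances two causes of singularity. Zero elements destroy transversals, whereas an absence of zeros lets different transversals cancel. For $\one^{2\times2}$ the best balance is at $\nu_y$, and at that point the block performs exactly as well as the $2\times2$ identity pattern. Theorem~\ref{th:biased} says that no pattern with a transversal performs worse per row. This matters when the zeros are outside the designer's control, for instance when they represent missing links in a linear channel.

The zeroing theorem of~\cite{SGGC} fails at this bias, so it cannot be used to prove \eqref{eq:main}. For $q=2$, direct enumeration gives $\pfr(\one^{3\times3},\nu_y)=9/\sqrt2-6\approx0.364$, and zeroing one element \emph{raises} this to $\sqrt2-1\approx0.414$. The bound \eqref{eq:main} is about $0.354$ here.

For uniform elements, Theorem~\ref{th:uniform} and the block-diagonal method suit different patterns. If a square pattern contains no all-one $2\times2$ submatrix, that method returns only \eqref{eq:ho}. As an example, take $q=2$ and let $\mtb$ be the sum of the $6\times6$ identity and a cyclic shift. Both earlier bounds equal $0.0156$. Theorem~\ref{th:uniform} gives the lower bound $0.0293$ and the upper bound $0.0310$, and the exact value is $0.0308$ (all to four places). For direct sums of this pattern the improvement is exponential in $n$. On the other hand, our lower bound never exceeds $(1-1/q)^{n/2}$, so the method of~\cite{SGGC} is better when the rows can be covered by large all-one blocks. The two can be combined by zeroing to block-diagonal form and using the better bound on each block.

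Theorem~\ref{th:forms} also covers permanents, Pfaffians and hafnians. The Pfaffian case applies to Lov\'asz's test~\cite{Lovasz}: if a graph on $2n$ vertices has a perfect matching, one evaluation of its Tutte matrix at $\nu_y$ detects this with probability at least $(1-1/q)^{n/2}$. The case $q=2$ says that, for any non-empty family of perfect matchings on $2n$ vertices, a random graph of edge density $1/\sqrt2$ contains an odd number of them with probability at least $2^{-n/2}$.

We have not determined the exact optimum in Theorem~\ref{th:optimal}(a) for odd $n$, or whether the factor $2n$ in part (b) can be replaced by a constant.

\appendix
\section*{Appendix}

Put $z\deq1-y$ and $t\deq z/y$. From $y^2=1-1/q$ we obtain
\begin{equation}\label{eq:constants}
1+t=\frac1y,\qquad\frac{y}{q-1}=z+t,\qquad z<\frac1q,\qquad0<t\leq\sqrt2-1.
\end{equation}
In particular, $\nu_y$ gives every field element mass at least $z$.

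The two lemmas concern linear forms in finitely many independent variables $u_1,u_2,\dots$ with distribution $\nu_y$. The \emph{weight} of a form is its number of non-zero coefficients. We fix a non-trivial additive character $\chi$ of $\F_q$. The first lemma consists of standard computations (cf.~\cite{BKW,Cooper}).

\begin{lemma}\label{lm:basic}
A linear form of weight $b$ is non-zero with probability
\[
\pi(b)\deq y^2\bigl(1-(-t)^b\bigr).
\]
If $b\neq1$, it vanishes with probability at least $z+z(1-t)$. Any $r$ linear forms vanish simultaneously with probability at least $z^r$.
\end{lemma}
\begin{proof}
For $c\neq0$ we have $\E\chi(cu_1)=z-y/(q-1)=-t$. So a form $\ell$ of weight $b$ satisfies
\[
\Pr(\ell=0)=\frac1q\sum_{c\in\F_q}\E\chi(c\ell)=\frac1q+y^2(-t)^b.
\]
If $b\neq1$, then $\pi(b)\leq y^2(1+t^3)=y(1-t+t^2)=y-z(1-t)$. For the last claim, solve the $r$ equations for at most $r$ pivot variables. Given the other variables, each pivot takes its required value with probability at least $z$, independently.
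\end{proof}

The second lemma is the main estimate. It allows arbitrary linear dependence between the forms.

\begin{lemma}\label{lm:key}
Let $\ell_1,\dots,\ell_D$ be linear forms, where $D\geq0$, and let $N$ be the number of them that take a non-zero value. Then
\[
\E\,\frac{\pi(N+1)}{N+1}\geq\frac{y}{D+1}.
\]
The inequality is strict if some form has weight different from one.
\end{lemma}
\begin{proof}
Let $\beta(s)\deq z+ys$, which increases from $0$ to $1$ on $[-t,1]$. We have
\[
\frac{\pi(N+1)}{N+1}=y^2\int_{-t}^1s^N\,ds,\qquad\frac{y}{D+1}=y^2\int_{-t}^1\beta(s)^D\,ds.
\]
We must therefore show that $\Delta(s)\deq\E s^N-\beta(s)^D$ has non-negative integral over $[-t,1]$. Let $h$ be the number of forms whose weight is not one. We need the integral to be positive when $h\geq1$.

We begin with two pointwise bounds. Expanding
\[
s^N=\prod_{j=1}^D\bigl(s+(1-s)\mathbb{I}[\ell_j=0]\bigr)\quad\text{and}\quad\beta(s)^D=\bigl(s+(1-s)z\bigr)^D
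\]
gives
\[
\Delta(s)=\sum_{T\subseteq\{1,\dots,D\}}s^{D-|T|}(1-s)^{|T|}\Bigl(\Pr(\ell_j=0\text{ for all }j\in T)-z^{|T|}\Bigr).
\]
For $0\leq s\leq1$ every term is non-negative by Lemma~\ref{lm:basic}. If $h\geq1$, keeping only the singletons gives
\begin{equation}\label{eq:positive}
\Delta(s)\geq hz(1-t)\,s^{D-1}(1-s),\qquad0\leq s\leq1.
\end{equation}

Next, let $N'$ count the forms of weight one that take a non-zero value, and let $\mu_r$ be the number of forms of weight one in the variable $u_r$. Then
\begin{equation}\label{eq:light}
\E s^{N'}=\prod_r(z+ys^{\mu_r})\geq\beta(s)^{D-h},\qquad-t\leq s\leq1.
\end{equation}
Indeed, factors with $\mu_r=0$ equal one. For $\mu\geq1$ and $s\geq0$, convexity gives $z+ys^\mu\geq\beta(s)^\mu$. For $\mu\geq1$ and $s<0$ we have $s^\mu\geq s$, so $z+ys^\mu\geq\beta(s)\geq\beta(s)^\mu$.

There are now four cases.

\medskip\noindent
(a) \emph{$h=0$.} Here $N=N'$, and \eqref{eq:light} gives $\Delta\geq0$ on $[-t,1]$.

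\medskip\noindent
(b) \emph{$h=1$, and the exceptional form $\ell$ involves a variable $u_r$ with $\mu_r=0$.} Condition on all variables except $u_r$. This fixes $N'$, and $\ell$ vanishes with some conditional probability $p\geq z$. Lemma~\ref{lm:basic} gives $\E p>z$. The conditional mean of $s^N$ is $s^{N'}\beta(s)+(p-z)s^{N'}(1-s)$. By \eqref{eq:light},
\[
\int_{-t}^1\Delta(s)\,ds\geq\E\left[(p-z)\int_{-t}^1s^{N'}(1-s)\,ds\right].
\]
The inner integral is clearly positive for even $N'$. For odd $N'$ it equals
\[
\int_t^1s^{N'}(1-s)\,ds-2\int_0^ts^{N'+1}\,ds\geq t^{N'-1}\left(\int_t^1s(1-s)\,ds-\frac{2t^3}{3}\right).
\]
The last bracket is strictly decreasing in $t$ and vanishes at $t=1/2$, so it is positive. Hence $\Delta$ has positive integral.

\medskip\noindent
(c) \emph{$h=1$, and every variable $u_r$ of the exceptional form $\ell$ has $\mu_r\geq1$.} This includes the case where $\ell$ is the zero form. Let $Q$ index the variables of $\ell$. For $c\neq0$,
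\[
\E\bigl[s^{N'}\chi(c\ell)\bigr]=\prod_{r\in Q}\left(z-\frac{ys^{\mu_r}}{q-1}\right)\prod_{r\notin Q}(z+ys^{\mu_r}).
\]
For $-t\leq s\leq0$ every factor is non-negative, since $|ys^\mu|\leq yt=z$ when $\mu\geq1$. Now write
\[
s^N=s^{N'}\Bigl(s+\frac{1-s}{q}\sum_{c\in\F_q}\chi(c\ell)\Bigr),
\]
take expectations and discard the terms with $c\neq0$. Using $1/q>z$ and \eqref{eq:light},
\[
\E s^N\geq\left(s+\frac{1-s}{q}\right)\E s^{N'}\geq\beta(s)^D,\qquad-t\leq s\leq0.
\]
Together with \eqref{eq:positive}, this shows that $\Delta$ has positive integral.

\medskip\noindent
(d) \emph{$h\geq2$}, so that $D\geq2$. Every power of $s$ has non-negative integral over $[-t,t]$, and $\Pr(N=0)\geq z^D$. Since $\beta(t)=2z$,
\[
\int_{-t}^t\Delta(s)\,ds\geq2tz^D-\frac{(2z)^{D+1}}{y(D+1)}=-\frac{zK_D}{D(D+1)},
\]
where $K_D\deq D(2^{D+1}-2D-2)\,tz^{D-1}$. By \eqref{eq:positive},
\[
\int_t^1\Delta(s)\,ds\geq2z(1-t)\int_t^1s^{D-1}(1-s)\,ds=\frac{zL_D}{D(D+1)},
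\]
where $L_D\deq2(1-t)\bigl(1-(D+1)t^D+Dt^{D+1}\bigr)$.

It remains to show that $L_D>K_D$. The integral expression shows that $L_D$ decreases with $t$, while $K_D$ increases with $t$ because $z=t/(1+t)$. So it suffices to take $t=\sqrt2-1$ and $z=1-1/\sqrt2$. Then
\[
K_2<0.49<0.73<L_2,\qquad K_3<0.86<0.94<L_3,
\]
\[
K_4<0.92<1.05<L_4.
\]
Moreover $L_{D+1}-L_D=2(D+1)t^D(1-t)^3>0$. As $2z<0.6$, for $D\geq5$ we have
\[
K_D<4Dt(2z)^{D-1}\leq20t(2z)^4<0.98<L_4<L_D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:forms}]
The idea is to expand at one vertex, share the probability of success equally among the non-zero cofactors, and bound each share using the variables at a second vertex.

We use induction on $n$. For $n=0$ the form is a non-zero constant. For $n\geq1$, fix a vertex $i$ and write
\[
f=\sum_{j\in J}x_{ij}f_j,
\]
where each $f_j$ is a non-zero matching form on $V\setminus\{i,j\}$ and $J\neq\emptyset$. Let $S$ be the random set of $j\in J$ for which $f_j$ takes a non-zero value. Given the variables not incident with $i$, the polynomial $f$ is a linear form of weight $|S|$. Since $\pi(0)=0$, Lemma~\ref{lm:basic} gives
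\begin{equation}\label{eq:share}
\Pr(f\neq0)=\E\,\pi(|S|)=\sum_{j\in J}\E\left[\frac{\pi(|S|)}{|S|};\ j\in S\right],
\end{equation}
where the semicolon restricts the expectation to the event shown.

Fix $j\in J$ and condition on the variables incident with neither $i$ nor $j$. These determine $f_j$, and hence whether $j\in S$. For $j'\in J\setminus\{j\}$, each monomial of $f_{j'}$ has exactly one variable incident with $j$ and none incident with $i$. The $|J|-1$ polynomials $f_{j'}$ thus become linear forms in the variables $x_{jl}$, $l\notin\{i,j\}$, which are still independent with distribution $\nu_y$. If $j\in S$, then $|S|=N+1$, where $N$ counts the non-zero values among these forms. Lemma~\ref{lm:key} and the induction hypothesis now give
\begin{equation}\label{eq:step}
\Pr(f\neq0)\geq\frac{y}{|J|}\sum_{j\in J}\Pr(f_j\neq0)\geq y^n,
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:biased}]
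Choose $n$ columns containing a transversal. The corresponding minor of $\mtb\circ\mtx$ is a non-zero matching form whose vertices are the $n$ rows and these $n$ columns. Theorem~\ref{th:forms} gives \eqref{eq:main}.

Now let $\mtb$ be square. Zeroing the ones on no transversal does not change the determinant. The connected components of the remaining bipartite graph give square diagonal blocks, and $\pfr(\mtb,\nu_y)$ is the product of their full rank probabilities. A block of order $m$ contributes at least $y^m$. The block $\one^{1\times1}$ contributes $y$, and $\one^{2\times2}$ contributes $2y^2-y^4-y^4/(q-1)=y^2$. It remains to show that no other block attains $y^m$.

Let $\mta$ be a connected block that does, and let $f=\det(\mta\circ\mtx)$. Then \eqref{eq:step} holds with equality for every row $i$, where $J=\{j:a_{ij}=1\}$. Every assignment of the variables has positive probability. The strict part of Lemma~\ref{lm:key} therefore gives the following property. If $j\in J$, and the elements outside row $i$ and column $j$ are fixed so that $f_j\neq0$, then $f_{j'}$ has weight one for all $j'\in J\setminus\{j\}$.

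Regard a transversal as a permutation $\sigma$, and suppose that $a_{i\sigma(i')}=1$ with $i'\neq i$. Take $j=\sigma(i)$. Outside row $i$ and column $j$, set the elements on $\sigma$ to one and all others to zero. Then $f_j=\pm1$ and $f_{\sigma(i')}=\pm a_{i'j}x_{i'j}$, which forces $a_{i'j}=1$. Thus
\begin{equation}\label{eq:symmetric}
a_{i\sigma(i')}=a_{i'\sigma(i)}\quad\text{for all $i,i'$ and all transversals $\sigma$.}
\end{equation}
Permute the columns so that the identity is a transversal. Then $\mta$ is symmetric. If $a_{ij}=a_{jl}=1$ for distinct $i,j,l$, the transposition of $i$ and $j$ is a transversal, and \eqref{eq:symmetric} gives $a_{il}=a_{lj}=1$. By connectedness, $\mta=\one^{m\times m}$.

Finally, suppose that $m\geq3$. Take $i=j=1$, put $x_{22}=\dots=x_{mm}=x_{23}=1$, and set all other elements outside the first row and column to zero. Then $f_1=1$, while $f_2=\pm(x_{21}-x_{31})$ has weight two. This contradiction shows that $m\leq2$.
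\end{proof}

\begin{proof}[Proof of Theorem \ref{th:optimal}]
Let $U,W$ be random elements of $\F_q$, each non-zero with probability $w^2$. Suppose that
\begin{equation}\label{eq:hyp}
\Pr(UW\neq0)\geq w^4,\qquad\Pr(U=W\neq0)\geq\frac{w^4}{q-1}.
\end{equation}
Then
\begin{align}
\Pr(U\neq W)&=2w^2-\Pr(UW\neq0)-\Pr(U=W\neq0)\notag\\
&\leq2w^2-\frac{w^4}{y^2}=y^2-\frac{(w^2-y^2)^2}{y^2}.\label{eq:block}
\end{align}

(a) Let $w=1-\nu(0)$, and let $U=x_{11}x_{22}$ and $W=x_{12}x_{21}$. These are independent and identically distributed. The first part of \eqref{eq:hyp} holds with equality, and the second follows from the Cauchy--Schwarz inequality. So $\pfr(\one^{2\times2},\nu)\leq y^2$.

Equality requires that $w=y$ and that $U$, given $U\neq0$, be uniform on $\F_q^\times$. The latter means that $\E[\psi(x_{11})\mid x_{11}\neq0]^2=0$ for every non-trivial multiplicative character $\psi$, so $\nu$ is constant on $\F_q^\times$. Hence, for $\nu\neq\nu_y$, the pattern $\diag(\one^{2\times2},\dots,\one^{2\times2})$ has full rank probability less than $y^n$. Theorem~\ref{th:biased} completes the proof.

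(b) First take a deterministic $m\times m$ matrix $(x_{ij})$, $m\geq2$, in which a proportion $w$ of the elements are non-zero. Choose indices $i,i',j,j'$ independently and uniformly, and let $U=x_{ij}x_{i'j'}$ and $W=x_{ij'}x_{i'j}$. Each is non-zero with probability $w^2$.

We verify \eqref{eq:hyp} by the usual Cauchy--Schwarz count of four-cycles. Given $i,i'$ and $c\in\F_q^\times$, let $\rho_c$ be the proportion of columns $l$ with $x_{il}=cx_{i'l}\neq0$, and let $\rho=\sum_c\rho_c$. Then $\E\rho$ is the mean square of the column densities, so $\E\rho\geq w^2$. Therefore
\[
\Pr(UW\neq0)=\E\rho^2\geq w^4,\qquad\Pr(U=W\neq0)=\E\sum_c\rho_c^2\geq\frac{\E\rho^2}{q-1}.
\]
By \eqref{eq:block}, $\Pr(U\neq W)\leq y^2$. The indices satisfy $i\neq i'$ and $j\neq j'$ with probability $(m-1)^2/m^2$. So the proportion of $2\times2$ submatrices that are non-singular is at most $y^2m^2/(m-1)^2$.

Now fix a realisation of $\mtx$. Form a random $\mtb\in\mathcal{T}_n$ by repeatedly choosing two unused rows and two unused columns uniformly and placing $\one^{2\times2}$ on them. If $n$ is odd, finish with a single one. The matrix $\mtb\circ\mtx$ is non-singular only if all the chosen blocks are. Applying the previous paragraph at each step, this has probability at most
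\[
y^{2\lfloor n/2\rfloor}\prod_{\substack{2\leq m\leq n\\ m\equiv n\ (\mathrm{mod}\ 2)}}\left(\frac{m}{m-1}\right)^2.
\]
Since $m^2/(m-1)^2\leq m/(m-2)$ for $m\geq3$, the product is at most $2n$ for even $n$ and at most $n$ for odd $n$. As $y>1/2$, the whole expression is at most $2ny^n$. Averaging over $\mtx$ shows that some fixed $\mtb$ satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uniform}]
Let $\mtx$ have independent $\nu_y$ elements. Independently, let $\mth$ have independent elements equal to one with probability $y$ and zero otherwise. The elements of $\mth\circ\mtx$ are independent with distribution $\nu_{y^2}$, which is uniform. Hence
\begin{equation}\label{eq:average}
\pfr(\mtb,q)=\E\,\pfr(\mtb\circ\mth,\nu_y).
\end{equation}
The pattern $\mtb\circ\mth$ has a transversal with probability $R_\mtb(y)$, so Theorem~\ref{th:biased} gives the first inequality in \eqref{eq:sandwich}. The second holds because the non-zero elements of a matrix of rank $n$ contain a transversal. The third is the upper bound in \eqref{eq:thinning} with $v=w=y$. The first and third together give \eqref{eq:mean}.

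Let $\mtb$ be square. By \eqref{eq:average} and Theorem~\ref{th:biased}, the first inequality is an equality exactly when every pattern obtained from $\mtb$ by zeroing (including $\mtb$ itself) has small blocks or has no transversal. This is equivalent to $\mtb$ having small blocks, since a $2\times2$ block that loses an element retains at most one transversal.

Finally, for $\mtb=\one^{2\times2}$, inequality \eqref{eq:mean} reads
\[
1+\frac1q\geq\left(1+\frac2q-\frac1{q^2}\right)^{\theta}.
\]
Letting $q\to\infty$ forces $\theta\leq1/2$.
\end{proof}

\end{document}
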